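# Low-rank approximation of matrix functions without polynomial approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krylov-aware low-rank approximation of a matrix function $f(A)$ has two stages. The first builds a random Krylov subspace with block size $\ell$ and depth $s$. The second evaluates $f(A)$ on this subspace by quadrature, at a cost that Persson, Chen and Musco bound through polynomial approximation of $f$. We ask how many matrix-vector products (matvecs) are really needed to match the best approximation that the subspace contains. We show that $\widetilde O(\ell s/\varepsilon)$ matvecs match its expected error within a factor $1+\varepsilon$, and that $\Omega(\ell s/\varepsilon)$ can be necessary. One run serves every function, rank and unitarily invariant norm. The cost does not depend on the dimension or on eigenvalue gaps. The regularity of $f$ enters only through an additive error, which decays geometrically for every Hölder continuous function. The main step is to show that any eigenvector having expected overlap above $\varepsilon$ with a random Krylov subspace is captured to high accuracy by one that is $\widetilde O(1/\varepsilon)$ times wider and logarithmically deeper.

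**Key words.** Block Lanczos method, Matrix functions, Low-rank approximation, Leverage scores, Query complexity

**MSC Classes.** 65F15, 65F55, 65F60, 68W20

## 1 Introduction

Let $A=U\Lambda U^{\mathsf T}\in\mathbb R^{n\times n}$ be symmetric and let $f(A)=Uf(\Lambda)U^{\mathsf T}$. Low-rank approximations of $f(A)$ are used as cheap surrogates and for variance reduction in trace estimation. For large $n$ they must be computed from matvecs with $A$.

The Krylov-aware method of Chen and Hallman [8] runs $s+r$ block-Lanczos iterations from a Gaussian matrix $\Omega\in\mathbb R^{n\times\ell}$. The first $s$ iterations give an orthonormal basis $Q_s$ of
$$\mathcal K_s(A,\Omega)=\operatorname{range}\,[\Omega,\ A\Omega,\ \dots,\ A^{s-1}\Omega],$$
and the other $r$ are used to approximate $Q_s^{\mathsf T}f(A)Q_s$. Persson, Chen and Musco [21, Theorem 3.5] proved that, for $\ell\ge k+2$, the rank-$k$ output satisfies
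$$\mathbb E\|f(A)-\mathsf{ALG}_k(s,r;f)\|_F\le\sqrt{\mathsf{OPT}_k^2+\frac{5k}{\ell-k-1}\mathcal E(s;f)}+4\sqrt{\ell s}\inf_{p\in\mathbb P_{2r+1}}\|f-p\|_{L^\infty([\lambda_{\min},\lambda_{\max}])}.\tag{1}$$
Here $\mathsf{OPT}_k$ is the optimal rank-$k$ Frobenius error and, with the eigenvalues ordered by decreasing $|f(\lambda_i)|$,
$$\mathcal E(s;f)=\inf_{p\in\mathbb P_{s-1}}\Big(\sum_{j>k}p(\lambda_j)^2\Big)\max_{i\le k}\Big|\frac{f(\lambda_i)}{p(\lambda_i)}\Big|^2.$$

The first term of (1) says that the subspace *contains* a good approximation. The second is the price of *finding* it, and this price can be high. It decays like $1/r$ when $f$ has a kink, and it does not tend to zero when $f$ has a jump.

To separate the two tasks, we fix a unitarily invariant norm and define
$$\mathsf{BEST}_k(\ell,s;f)=\mathbb E\min\big\{\|f(A)-B\|:\ \operatorname{rank}B\le k,\ \operatorname{range}B\subseteq\mathcal K_s(A,\Omega)\big\}.\tag{2}$$
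This is a lower bound on the expected error of the Krylov-aware method for every $r$, even with exact quadrature. Our question is the following.

> How many matvecs does it take to attain the error $\mathsf{BEST}_k(\ell,s;f)$? Must the answer depend on how well polynomials approximate $f$?

We make three contributions. First, we show that polynomial approximation of $f$ is not needed. We run block Lanczos, keep only approximate eigenpairs with a small residual, and apply $f$ to those. With $N=\widetilde O(\ell s/\varepsilon)$ matvecs, the error is with high probability at most
$$\frac{\mathsf{BEST}_k(\ell,s;f)}{1-\varepsilon}+\Delta,\qquad \Delta:=\eta\|f(A)\|+5N\,\omega_f(\eta\gamma),\tag{3}$$
for all $f$, $k$ and norms at once (Theorem 3.8). Here $\gamma$ bounds the width of the spectrum, $\omega_f$ is the modulus of continuity of $f$ at the eigenvalues, and $N$ depends on the tolerance $\eta$ only through $\log(1/\eta)$. At the original block size $\ell$, the same method attains the first term of (1) with a smaller constant and with $\Delta$ in place of the second term (Theorem 3.9). We also give a single-vector version (Theorem 4.1).

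Second, we prove a self-improvement property of random Krylov subspaces, on which (3) rests. Every eigenvector $u$ with $\mathbb E\|Q_s^{\mathsf T}u\|_2^2>\varepsilon$ is captured to high accuracy at block size $\widetilde O(\ell/\varepsilon)$ and depth $\widetilde O(s)$ (Theorem 3.6). The eigenvalue may be interior, clustered or multiple.

Third, we show that the cost $\ell s/\varepsilon$ is optimal up to logarithms, already for a convex monotone $f$ (Theorem 5.1). We also show that our method competes on every spectrum with all adaptive algorithms, including those that know the eigenvalues, while making only logarithmically more passes over $A$ (Proposition 5.2).

Earlier analyses of block Krylov methods [7, 15, 19, 20, 21] give sufficient conditions for convergence, in terms of gaps or of a scalar filter polynomial. They do not compare with the actual quality (2) of the subspace, which requires a converse. Kuijlaars [16] describes which eigenvalues single-vector Lanczos finds, in an asymptotic regime with a limiting spectral density. Polynomial approximation of $f$ is avoided in [22, 23] for operator monotone functions. For the vector $f(A)b$, near-optimality within a Krylov subspace is known for particular classes of functions [1, 9]. Retaining only converged Ritz pairs is a classical idea. Its closest analysis is that of Bhattacharjee et al. [4], who use it to deflate the eigenvalues of largest magnitude in spectral density estimation. We know of no earlier bound of the form (3), and of no counterpart to Theorem 3.6.

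**Remark.** All results assume exact arithmetic. We have not optimized constants and we report no experiments. For a function such as $\exp(x)$ on a short interval, quadrature is cheap and the Krylov-aware method may well be the better choice.

### 1.1 Notation

We write $u_i$ for the columns of $U$, and $\mathbb P_s$ for the polynomials of degree at most $s$. We assume that a number $\gamma>0$ with $\gamma\ge\lambda_{\max}-\lambda_{\min}$ is known. Gaussian matrices have independent $N(0,1)$ entries.

The symbol $\|\cdot\|$ denotes any unitarily invariant norm, scaled so that $\|xy^{\mathsf T}\|=\|x\|_2\|y\|_2$. Such norms are monotone in the singular values and do not increase under pinching, that is, when off-diagonal blocks are set to zero [3]. We also use Weyl's inequality $\sigma_j(X-Y)\ge\sigma_{j+k}(X)$ for $\operatorname{rank}Y\le k$. The rank-$k$ truncated SVD of $X$ is $[\![X]\!]_k$.

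For any $f:\mathbb R\to\mathbb R$ let
$$\omega_f(t)=\sup\{|f(x)-f(\lambda_i)|:\ 1\le i\le n,\ |x-\lambda_i|\le t\}.$$
For an index set $\mathcal I$, the matrix $U_{\mathcal I}$ holds the corresponding eigenvectors. We let $\mathcal I_k$ consist of the $\min\{k,|\mathcal I|\}$ indices in $\mathcal I$ with largest $|f(\lambda_i)|$, and set
$$B_{\mathcal I,k}=\sum_{i\in\mathcal I_k}f(\lambda_i)u_iu_i^{\mathsf T}.$$

The letters $\ell,s$ refer to the subspace in (2). Our algorithm uses block size $b$, depth $q$, and at most $N=bq$ matvecs. Throughout, $\varepsilon,\delta,\eta\in(0,1)$, where $\delta$ is a failure probability, and
$$L=\log\frac{2\ell s}{\varepsilon\delta}.$$
The notation $\widetilde O$ hides powers of $L$ and $\log(1/\eta)$.

## 2 Residual-filtered low-rank approximation

We first show that the Krylov-aware method cannot satisfy (3). We then describe the method that does.

### 2.1 The limits of quadrature

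Let $T_{s+r}$ be the block tridiagonal matrix after $s+r$ Lanczos iterations, and let $X$ be the leading block of $f(T_{s+r})$ of order $\dim\mathcal K_s(A,\Omega)$. The Krylov-aware approximation is $\mathsf{ALG}_k(s,r;f)=Q_s[\![X]\!]_kQ_s^{\mathsf T}$. It evaluates $f$ at all Ritz values, including those that are not close to an eigenvalue.

**Proposition 2.1.** *Let $D\ge2$ be a power of two. Let $f(x)=\cos^2(D\arccos x)$ on $[-1,1]$ and $f=1$ elsewhere. Let the eigenvalues of $A$ be the $D$ zeros of $f$, each with multiplicity $n/D$. Fix $\ell,k,s\ge1$ and $r\ge0$ with $s+r<D$. Then $\mathsf{BEST}_k=0$, but $\|f(A)-\mathsf{ALG}_k(s,r;f)\|_2\ge1/3$ with probability tending to one as $n\to\infty$.*

*Proof.* We have $f(A)=0$. Put $q=s+r$. By the law of large numbers and the exactness of Gauss–Chebyshev quadrature, $n^{-1}\Omega^{\mathsf T}A^j\Omega\to m_jI$ in probability for $j\le2q-1$, where $m_j$ are the moments of the arcsine distribution.

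The output does not depend on the bases chosen within the Lanczos blocks, so we take the Gram–Schmidt bases. Near the limit, $T_q$ is then a continuous function of these moment matrices. Hence $T_q\to J_q\otimes I$, where $J_q$ is the Jacobi matrix of the arcsine distribution. The error is $\|X\|_2\ge X_{11}$, and
$$X_{11}\to f(J_q)_{11}=\frac1q\sum_{t=1}^q\cos^2\frac{D(2t-1)\pi}{2q}.$$
This equals $1/2$ if $q\nmid D$. If $q\mid D$, then $D/q$ is even and it equals $1$. ∎

This function has Lipschitz constant at most $2D^2$. The Krylov-aware method can therefore need a depth polynomial in the Lipschitz constant, for every block size and every split into $s$ and $r$, including $r=0$. The depth needed in (3) is logarithmic in the Lipschitz constant.

### 2.2 Filtering by residuals

Our method evaluates $f$ only at numbers that are certified to be near the spectrum. Testing Ritz vectors one at a time is not enough, because an accurate interior Ritz vector can mix with a spurious one [24]. We therefore group nearby Ritz values and minimize residuals within each group, in the spirit of Jia's refined Ritz vectors [14].

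---

**Algorithm 1** Residual-filtered low-rank approximation

**input:** Symmetric $A$. Bound $\gamma$. Block size $b$. Depth $q$. Tolerance $\eta$. Rank $k$. Function $f$.
**output:** Approximation $\mathsf{RF}_k(f)$ to $f(A)$ of rank at most $k$.

1. Set $N=bq$ and $h=\eta^2\gamma/(16N^2)$. Sample a Gaussian matrix $\Omega'\in\mathbb R^{n\times b}$.
2. Run $q$ block-Lanczos iterations to obtain an orthonormal basis $Q$ of $\mathcal K_q(A,\Omega')$, together with $T=Q^{\mathsf T}AQ$ and $C=AQ-QT$.
3. Sort the eigenvalues of $T$, and cut the list wherever two neighbors differ by more than $h$. Let $Y_c$ hold orthonormal eigenvectors for group $c$.
4. Let $V_c$ be an orthonormal basis for the eigenvectors of $Y_c^{\mathsf T}C^{\mathsf T}CY_c$ with eigenvalue at most $h^2$. Collect the columns $z_j$ of all the matrices $QY_cV_c$ in $Z$.
5. Set $\theta_j=z_j^{\mathsf T}Az_j$ and $\Theta=\operatorname{diag}(\theta_j)$.
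6. **return** $\mathsf{RF}_k(f)=Z[\![f(\Theta)]\!]_kZ^{\mathsf T}$, or $0$ if $Z$ is empty.

---

The numbers $\theta_j$ can be computed from $T$, so the cost is at most $N$ matvecs and $O(nN^2)$ further operations. Only the last line involves $f$ or $k$. The next lemma shows that the filter keeps only accurate pairs, and that it loses no eigenvector that $Q$ captures well.

**Lemma 2.2.** *The matrix $Z$ has at most $N$ columns, they are orthonormal, and $\|Az_j-\theta_jz_j\|_2\le Nh$ for all $j$. Every unit eigenvector $u$ of $A$ satisfies*
$$\|(I-ZZ^{\mathsf T})u\|_2\le5(\gamma/h)^2\,\|(I-QQ^{\mathsf T})u\|_2.$$

*Proof.* The first two claims hold by construction. Write $z_j=Qy_j$. The eigenvalues in the group of $z_j$ span an interval of length at most $(N-1)h$, and this interval contains $\theta_j$. Hence
$$\|Az_j-\theta_jz_j\|_2\le\|(T-\theta_jI)y_j\|_2+\|Cy_j\|_2\le Nh.$$

Now let $Au=\lambda u$, $y=Q^{\mathsf T}u$ and $\zeta=\|u-Qy\|_2$. We have
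$$Q(T-\lambda I)y+Cy=(A-\lambda I)(Qy-u).$$
The two vectors on the left are orthogonal, so each has norm at most $\gamma\zeta$.

All eigenvalues of $T$ within $h/2$ of $\lambda$ lie in one group $c$; if there are none, take any group. Write $y=y_c+y'$ with $y_c=Y_cY_c^{\mathsf T}y$. Then $\|y'\|_2\le2\gamma\zeta/h$. Since $C=(I-QQ^{\mathsf T})(A-tI)Q$ for every $t$, we have $\|C\|_2\le\gamma/2$, and so $\|Cy_c\|_2\le\gamma\zeta+\gamma^2\zeta/h$. The part of $y_c$ discarded in line 4 has norm at most $\|Cy_c\|_2/h$.

Adding the three contributions, $u$ is within $\zeta(1+3\gamma/h+\gamma^2/h^2)$ of $\operatorname{range}Z$. The claim follows because $h\le\gamma$. ∎

## 3 Error bounds

In Section 3.1 we show that Algorithm 1 does as well as any approximation built from eigenvectors that it captures. In Sections 3.2 and 3.3 we identify a set of eigenvectors that are captured. In Section 3.4 we show that the others are of little use to the benchmark (2), which gives (3). Section 3.5 returns to the bound (1).

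### 3.1 Error bounds for inexact eigenpairs

**Theorem 3.1.** *Suppose that the basis $Q$ in Algorithm 1 and an index set $\mathcal I$ satisfy*
$$\|(I-QQ^{\mathsf T})U_{\mathcal I}\|_F\le\frac{\eta^5}{5120N^4}.\tag{4}$$
*Then for every $f$, $k$ and unitarily invariant norm, with $\Delta$ as in (3),*
$$\|f(A)-\mathsf{RF}_k(f)\|\le\|f(A)-B_{\mathcal I,k}\|+\Delta.$$

*Proof.* We use a perturbation argument similar to [21, Theorem 3.1]. Let $\omega=\omega_f(\eta\gamma)$, $P=ZZ^{\mathsf T}$ and $E=f(A)Z-Zf(\Theta)$.

By Lemma 2.2, some eigenvalue of $A$ is within $Nh\le\eta\gamma$ of $\theta_j$, so $|f(\theta_j)|\le\|f(A)\|_2+\omega$. The component of $z_j$ along eigenvalues farther than $\eta\gamma$ from $\theta_j$ has norm at most $Nh/(\eta\gamma)=\eta/(16N)$. Each column of $E$ therefore has norm at most
$$\omega+\big(2\|f(A)\|_2+\omega\big)\frac{\eta}{16N}.$$
The sum $R$ of the column norms satisfies $4R\le5N\omega+\frac\eta2\|f(A)\|$.

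Define $H=Zf(\Theta)Z^{\mathsf T}+(I-P)f(A)(I-P)$. Then $f(A)-H=EZ^{\mathsf T}+ZE^{\mathsf T}(I-P)$, so $\|f(A)-H\|\le2R$.

Put $B=B_{\mathcal I,k}$. The matrices $H-\mathsf{RF}_k(f)$ and $H-PBP$ are block diagonal with respect to $\operatorname{range}Z$ and its complement, and their second blocks agree. Weyl's inequality on the first blocks gives $\|H-\mathsf{RF}_k(f)\|\le\|H-PBP\|$. Consequently,
$$\|f(A)-\mathsf{RF}_k(f)\|\le4R+\|f(A)-B\|+\|B-PBP\|.$$
Finally, Lemma 2.2 and (4) give $\|(I-P)U_{\mathcal I}\|_F\le\eta/4$. Hence $\|B-PBP\|\le2\|(I-P)B\|\le\frac\eta2\|f(A)\|$. ∎

### 3.2 Structural bounds

We work in the eigenbasis of $A$. With the Gaussian matrix $G=U^{\mathsf T}\Omega'$, we have $U^{\mathsf T}\mathcal K_q(A,\Omega')=\mathcal K_q(\Lambda,G)$. The following filtering argument reduces (4) to finding a separating polynomial and some interpolating vectors.

**Lemma 3.2.** *Let $\mathcal I\subseteq\mathcal F\subseteq\{1,\dots,n\}$. Let $\kappa\in\mathbb P_{2s}$ satisfy $|\kappa(\lambda_i)|\ge2$ for $i\in\mathcal I$ and $|\kappa(\lambda_j)|\le1$ for $j\notin\mathcal F$. For $i\in\mathcal I$, let $v_i\in\mathcal K_t(\Lambda,G)$ agree with the coordinate vector $e_i$ on $\mathcal F$. If $q\ge t+2ms$ for an integer $m\ge0$, then*
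$$\|(I-QQ^{\mathsf T})U_{\mathcal I}\|_F^2\le4^{-m}\sum_{i\in\mathcal I}\|v_i-e_i\|_2^2.$$

*Proof.* The vector $\kappa(\Lambda)^mv_i/\kappa(\lambda_i)^m$ lies in $\mathcal K_q(\Lambda,G)$ and agrees with $e_i$ on $\mathcal F$. Its other entries are at most $2^{-m}$ times those of $v_i$ in magnitude. ∎

In the usual analyses, $\kappa$ is a Chebyshev polynomial and $|\mathcal F|\le b$, so that the starting block can do the interpolation. Here we have no information about the spectrum, and $\mathcal F$ may be much larger than $b$. We obtain both $\kappa$ and $\mathcal F$ by reweighting the rows of a Vandermonde matrix.

Let $\phi(x)=(1,x,\dots,x^{s-1})^{\mathsf T}$. For $\alpha,\mu>0$ and $w\in(0,1]^n$ define
$$M=\mu I+\sum_{j=1}^nw_j\phi(\lambda_j)\phi(\lambda_j)^{\mathsf T},\qquad\psi_j=\sqrt{w_j}\,M^{-1/2}\phi(\lambda_j),\qquad\kappa(x)=\frac{\phi(x)^{\mathsf T}M^{-1}\phi(x)}{\alpha}.$$
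Thus $\kappa\in\mathbb P_{2s-2}$ is positive, and
$$\|\psi_j\|_2^2=\alpha w_j\kappa(\lambda_j),\qquad\sum_j\psi_j\psi_j^{\mathsf T}=I-\mu M^{-1}\preceq I.\tag{5}$$

The next lemma is a regularized form of the coherence-reducing reweighting of Cohen et al. [11, Lemma 1]. We prove it with a log-determinant potential, as is common for Forster's transform [13].

**Lemma 3.3.** *For all $\alpha,\mu>0$ there is $w\in(0,1]^n$ such that, with $\mathcal F=\{j:w_j<1\}$:*

*(i) $\|\psi_j\|_2^2\le\alpha$ for all $j$, with equality for $j\in\mathcal F$;*

*(ii) $\mathcal F=\{j:\kappa(\lambda_j)>1\}$ and $|\mathcal F|\le s/\alpha$.*

*Proof.* Consider $\log\det M-\alpha\sum_j\log w_j$ on $(0,1]^n$. Since $\log\det M\ge s\log\mu$, this function tends to infinity when any $w_j\to0$, so it has a minimizer. Its derivative in $w_j$ is $(\|\psi_j\|_2^2-\alpha)/w_j$. At the minimizer the derivative is nonpositive, and it vanishes if $w_j<1$. This proves (i).

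By (5), $\kappa(\lambda_j)=1/w_j>1$ for $j\in\mathcal F$, and $\kappa(\lambda_j)\le1$ otherwise. Taking the trace in (5) gives $\alpha|\mathcal F|\le s$. ∎

### 3.3 Probabilistic bounds

Let $Q_s$ be an orthonormal basis of the subspace in (2). From here to the end of Section 3.4 we fix
$$\tau_i=\mathbb E\|Q_s^{\mathsf T}u_i\|_2^2,\qquad\mathcal I=\{i:\tau_i>\varepsilon\},\qquad\frac1\alpha=\ell\max\Big\{\frac8\varepsilon,\ 24\log\frac{2\ell s}{\varepsilon}\Big\}.\tag{6}$$
The set $\mathcal I$ is deterministic and does not depend on $f$. We use the following standard lower-tail bound twice.

**Lemma 3.4.** *Let $X_j\in\mathbb R^{d\times d}$ be finitely many independent positive semidefinite matrices with $\sum_j\mathbb EX_j^2\preceq vI$. For $t>0$, we have $\sum_j(X_j-\mathbb EX_j)\succeq-tI$ with probability at least $1-d\,e^{-t^2/(2v)}$.*

*Proof.* For $\theta>0$ we have $e^{-\theta X_j}\preceq I-\theta X_j+\theta^2X_j^2/2$. Using $\log Y\preceq Y-I$ gives $\log\mathbb Ee^{-\theta X_j}\preceq-\theta\,\mathbb EX_j+\theta^2\,\mathbb EX_j^2/2$.

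By [25, Lemma 3.4], independent symmetric matrices $Y_j$ satisfy $\mathbb E\operatorname{tr}\exp(\sum_jY_j)\le\operatorname{tr}\exp(\sum_j\log\mathbb Ee^{Y_j})$. Applying this to the matrices $-\theta X_j$ and the constant matrix $\theta\sum_j\mathbb EX_j$, we get
$$\mathbb E\operatorname{tr}\exp\Big(\theta\sum_j(\mathbb EX_j-X_j)\Big)\le d\,e^{\theta^2v/2}.$$
Markov's inequality with $\theta=t/v$ completes the proof. ∎

The first application uses the inequality in Lemma 3.3(i). It is the converse mentioned in the introduction: overlap with the Krylov subspace forces a separating polynomial to exist.

**Lemma 3.5.** *For sufficiently small $\mu>0$, the weights of Lemma 3.3 satisfy $\kappa(\lambda_i)>2$ for all $i\in\mathcal I$. In particular, $\mathcal I\subseteq\mathcal F$.*

*Proof.* Let $g_j\in\mathbb R^\ell$ be the rows of $U^{\mathsf T}\Omega$, and put $a_j=\phi(\lambda_j)\otimes g_j$. The matrix with rows $a_j^{\mathsf T}$ has range $U^{\mathsf T}\mathcal K_s(A,\Omega)$. Therefore
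$$t_i(\mu):=a_i^{\mathsf T}\Big(\mu I+\sum_ja_ja_j^{\mathsf T}\Big)^{-1}a_i$$
increases to $\|Q_s^{\mathsf T}u_i\|_2^2\le1$ as $\mu\downarrow0$. By monotone convergence, $\mathbb Et_i(\mu)>\varepsilon$ for all $i\in\mathcal I$ once $\mu$ is small enough. Fix such a $\mu$ and the corresponding weights.

Let $X_j=\psi_j\psi_j^{\mathsf T}\otimes g_jg_j^{\mathsf T}$. By Lemma 3.3(i) and (5),
$$\sum_j\mathbb EX_j^2=(\ell+2)\sum_j\|\psi_j\|_2^2\,\psi_j\psi_j^{\mathsf T}\otimes I\preceq3\ell\alpha I.$$
Lemma 3.4 gives $\sum_j(X_j-\mathbb EX_j)\succeq-\frac12I$, except with probability $\ell s\,e^{-1/(24\ell\alpha)}\le\varepsilon/2$. On this event, since $w_j\le1$,
$$\mu I+\sum_ja_ja_j^{\mathsf T}\succeq\mu I+\sum_jw_ja_ja_j^{\mathsf T}=(M^{1/2}\otimes I)\Big(I+\sum_j(X_j-\mathbb EX_j)\Big)(M^{1/2}\otimes I)\succeq\tfrac12M\otimes I,$$
and hence $t_i(\mu)\le2\alpha\kappa(\lambda_i)\|g_i\|_2^2$. Off the event we use $t_i(\mu)\le1$. For $i\in\mathcal I$ it follows that
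$$\varepsilon<\mathbb Et_i(\mu)\le2\alpha\ell\,\kappa(\lambda_i)+\frac\varepsilon2\le\frac\varepsilon4\kappa(\lambda_i)+\frac\varepsilon2.\qquad∎$$

The second application uses the equality in Lemma 3.3(i). It shows that a block of about $1/\alpha$ vectors can interpolate on all of $\mathcal F$, although $\mathcal F$ may have $s/\alpha$ elements.

**Theorem 3.6.** *Let $A$ be any symmetric matrix, and let $\mathcal I$ and $\alpha$ be as in (6). Suppose that $b\ge\frac{16}\alpha\log\frac{2s}{\alpha\delta}$ and $q\ge(2m+1)s$ for an integer $m\ge0$. Then, with probability at least $1-\delta$, an orthonormal basis $Q$ of $\mathcal K_q(A,\Omega')$ satisfies*
$$\|(I-QQ^{\mathsf T})U_{\mathcal I}\|_F\le2^{1-m}\sqrt{\frac s{\alpha\delta}}.$$

*Proof.* We may assume $\mathcal I\neq\emptyset$. Take the weights from Lemma 3.5 and let $W=\operatorname{diag}(w)$. Let $\Psi$ have rows $\psi_j^{\mathsf T}$, and put $\Pi=\Psi\Psi^{\mathsf T}$. By (5), $\Pi^2\preceq\Pi$. Let $D_t$ be the diagonal matrix formed from column $t$ of $G$, and define
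$$K=[D_1\Psi,\ \dots,\ D_b\Psi].$$
The columns of $W^{-1/2}K$ lie in $\mathcal K_s(\Lambda,G)$.

Let $K_{\mathcal F}$ consist of the rows of $K$ indexed by $\mathcal F$. Then $K_{\mathcal F}K_{\mathcal F}^{\mathsf T}=\sum_tX_t$, where $X_t=(D_t\Pi D_t)_{\mathcal F,\mathcal F}$. Since $\Pi_{jj}=\alpha$ on $\mathcal F$, we have $\mathbb EX_t=\alpha I$. By sign symmetry $\mathbb EX_t^2$ is diagonal, and its entries are
$$\sum_{i\in\mathcal F}\Pi_{ji}^2+2\Pi_{jj}^2\le\alpha+2\alpha^2\le2\alpha.$$
Lemma 3.4 gives $K_{\mathcal F}K_{\mathcal F}^{\mathsf T}\succeq\frac{b\alpha}2I$, except with probability $|\mathcal F|e^{-b\alpha/16}\le\delta/2$. Also $\mathbb E\|K\|_F^2\le bs$, so $\|K\|_F^2\le2bs/\delta$ except with probability $\delta/2$.

When both events hold, consider
$$V=W^{-1/2}KK_{\mathcal F}^\dagger W_{\mathcal F,\mathcal F}^{1/2}.$$
Its columns $v_i$, $i\in\mathcal F$, lie in $\mathcal K_s(\Lambda,G)$, and its rows indexed by $\mathcal F$ form the identity. The weights equal $1$ outside $\mathcal F$ and are at most $1$ on $\mathcal F$. Hence
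$$\sum_{i\in\mathcal F}\|v_i-e_i\|_2^2\le\|K\|_F^2\,\|K_{\mathcal F}^\dagger\|_2^2\le\frac{4s}{\alpha\delta}.$$
Now apply Lemma 3.2, whose conditions on $\kappa$ hold by Lemmas 3.3(ii) and 3.5. ∎

The weights may be extremely small and the Krylov matrix extremely ill-conditioned. This does no harm, because the weights cancel on $\mathcal F$ and equal one elsewhere. That is why no eigenvalue gap appears.

### 3.4 Error bounds for residual-filtered low-rank approximation

It remains to show that the benchmark gains little from eigenvectors outside $\mathcal I$.

**Lemma 3.7.** *With $\mathcal I$ as in (6), we have $\mathsf{BEST}_k(\ell,s;f)\ge(1-\varepsilon)\|f(A)-B_{\mathcal I,k}\|$ for every $f$, $k$ and unitarily invariant norm.*

*Proof.* Let $B$ be feasible in (2), and let $P$ be the orthogonal projector onto $U^{\mathsf T}\operatorname{range}B$. Then $\|f(A)-B\|\ge\|(I-P)f(\Lambda)\|$, and $P_{ii}\le t_i:=\|Q_s^{\mathsf T}u_i\|_2^2$.

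Pinch $(I-P)f(\Lambda)$ to its $\mathcal I\times\mathcal I$ block and its remaining diagonal entries. The block differs from that of $f(\Lambda)$ by a matrix of rank at most $k$. By Weyl's inequality, $\|f(A)-B\|\ge\|\operatorname{diag}(a)\|$, where
$$a_i=\begin{cases}0,&i\in\mathcal I_k,\\ |f(\lambda_i)|,&i\in\mathcal I\setminus\mathcal I_k,\\ (1-t_i)|f(\lambda_i)|,&i\notin\mathcal I.\end{cases}$$
The vector $a$ does not depend on $B$, so Jensen's inequality gives $\mathsf{BEST}_k\ge\|\operatorname{diag}(\mathbb Ea)\|$. Finally, $\mathbb Ea_i\ge(1-\varepsilon)|f(\lambda_i)|$ for all $i\notin\mathcal I_k$. ∎

**Theorem 3.8.** *Given $\ell,s,\varepsilon,\delta,\eta$, there are parameters*
$$b=O\big(\ell(\varepsilon^{-1}+L)L\big),\qquad q=O\big(s(L+\log(1/\eta))\big)$$
*with the following property. For every symmetric $A$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\|f(A)-\mathsf{RF}_k(f)\|\le\frac{\mathsf{BEST}_k(\ell,s;f)}{1-\varepsilon}+\eta\|f(A)\|+5N\omega_f(\eta\gamma)$$
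*simultaneously for all functions $f$, all ranks $k$ and all unitarily invariant norms. The implied constants are absolute.*

*Proof.* Take $b=\lceil\frac{16}\alpha\log\frac{2s}{\alpha\delta}\rceil$ and $q=(2m+1)s$, where $m$ is the least positive integer with
$$2^{1-m}\sqrt{\frac s{\alpha\delta}}\le\frac{\eta^5}{5120\,\big(bs(2m+1)\big)^4}.$$
The logarithms of $b$, $s$, $1/\alpha$ and $1/\delta$ are all $O(L)$, so $m=O(L+\log(1/\eta))$. By Theorem 3.6, condition (4) holds with probability at least $1-\delta$. This event does not involve $f$, $k$ or the norm. On it, combine Theorem 3.1 with Lemma 3.7. ∎

The last term is the only one that involves the regularity of $f$. If $|f(x)-f(y)|\le c_f|x-y|^\beta$, it is at most $5Nc_f(\eta\gamma)^\beta$. It then decays geometrically in $q/s$, and $c_f$ enters the cost through $\log c_f$. For a step function, as in a spectral projector, the term vanishes once $\eta\gamma$ is smaller than the distance from the jumps to the spectrum.

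### 3.5 Bounds at the original block size

If the aim is only to match the first term of (1), the block need not be enlarged.

**Theorem 3.9.** *Fix $f$ and $1\le k\le\ell$. Algorithm 1 with $b=\ell$ and a suitable $q=O\big(s\log\frac{2\ell s}{\delta\eta}\big)$ satisfies, with probability at least $1-\delta$,*
$$\|f(A)-\mathsf{RF}_k(f)\|_F\le\sqrt{\mathsf{OPT}_k^2+\frac{4k}{\ell-k+1}\mathcal E(s;f)}+\eta\|f(A)\|_F+5N\omega_f(\eta\gamma).$$

*Proof.* Order the eigenvalues as in (1), and take $\sigma>0$ with $\sigma^2>\mathcal E(s;f)/(\ell-k+1)$. Rescaling a polynomial from the definition of $\mathcal E$ gives $\kappa\in\mathbb P_{s-1}$ with
$$|\kappa(\lambda_i)|\ge|f(\lambda_i)|/\sigma\quad(i\le k),\qquad\sum_{j>k}\kappa(\lambda_j)^2\le\ell-k+1.$$
Let $\mathcal I=\{i\le k:|f(\lambda_i)|\ge2\sigma\}$ and $\mathcal F=\{1,\dots,k\}\cup\{j>k:|\kappa(\lambda_j)|>1\}$. Then $|\mathcal F|\le\ell$, and
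$$\|f(A)-B_{\mathcal I,k}\|_F^2\le\mathsf{OPT}_k^2+4k\sigma^2.$$

The distance from a row of $G_{\mathcal F}$ to the span of the other rows stochastically dominates $|N(0,1)|$. With probability at least $1-\delta/2$, all these distances are at least $\delta/(2\ell)$. Since $\|G_{\mathcal F}^\dagger\|_F^2$ is the sum of their inverse squares, it is then at most $4\ell^3/\delta^2$. By Markov's inequality, the rows of $\kappa(\Lambda)G$ outside $\mathcal F$ have total squared norm at most $2\ell^2/\delta$, with probability at least $1-\delta/2$.

The vectors $v_i=\kappa(\Lambda)GG_{\mathcal F}^\dagger e_i/\kappa(\lambda_i)$, $i\in\mathcal I$, lie in $\mathcal K_s(\Lambda,G)$ and agree with $e_i$ on $\mathcal F$. On the two events, $\sum_i\|v_i-e_i\|_2^2\le8\ell^5/\delta^3$. Lemma 3.2 now gives (4) for $q=(2m+1)s$ with $m=O(\log\frac{2\ell s}{\delta\eta})$, and Theorem 3.1 applies. Since $q$ does not depend on $\sigma$, we may let $\sigma^2$ decrease to $\mathcal E(s;f)/(\ell-k+1)$. ∎

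## 4 Single-vector residual-filtered low-rank approximation

Single-vector Lanczos is known to match the standard *error bounds* for block methods, up to logarithms of eigenvalue gaps [19]; see also [21, Section 4]. The next result shows that it also matches their *actual error* on each matrix and for each block size. Its proof is in Appendix A.

**Theorem 4.1.** *Let $\mathcal I$ be as in (6). Suppose that $\Gamma\in(0,1]$ satisfies $|\lambda_i-\lambda_j|\ge\Gamma\gamma$ for all $i\in\mathcal I$ and $j\ne i$. Then the conclusion of Theorem 3.8 holds for $A$ with $b=1$ and a suitable*
$$q=O\Big(\ell s(\varepsilon^{-1}+L)\big(L^2+\log(1/\Gamma)\big)+s\log(1/\eta)\Big).$$

Some assumption on $\Gamma$ is necessary, since a single-vector Krylov subspace sees only one direction of each eigenspace.

## 5 Optimality

### 5.1 The number of matvecs

Building the subspace in (2) takes at most $\ell s$ matvecs, while Theorem 3.8 uses about $1/\varepsilon$ times as many. No algorithm can avoid this factor.

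**Theorem 5.1.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds. Let $\ell,s,k\ge1$ and $\varepsilon\le\varepsilon_0$, and set*
$$n=2\lfloor c\ell s/\varepsilon\rfloor,\qquad f(x)=\max\{1-n^2x,\,0\}.$$
*Suppose that, for every symmetric $A\in\mathbb R^{n\times n}$ with spectrum in $[0,5]$, a randomized adaptive algorithm returns with probability at least $19/20$ a matrix $B$ satisfying*
$$\|f(A)-B\|_F\le\frac{\mathsf{BEST}_k(\ell,s;f)}{1-\varepsilon}+\varepsilon,\tag{7}$$
*where $\mathsf{BEST}_k$ is taken in the Frobenius norm. Then it uses more than $\lfloor c\ell s/\varepsilon\rfloor$ matvecs in the worst case.*

The proof is in Appendix B. It rests on the Wishart lower bound of Braverman et al. [5], which was applied to low-rank approximation of $A$ itself in [2].

On these instances $\|f(A)\|_F\le\sqrt n$ and $\omega_f(t)\le n^2t$. Theorem 3.8 with $\log(1/\eta)=O(L)$ therefore attains (7) with $O(\ell s(\varepsilon^{-1}+L)L^2)$ matvecs, and the two bounds agree up to logarithms.

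### 5.2 The number of passes

A *pass* is a batch of matvecs whose vectors are all chosen before any of the products is seen. The benchmark (2) also bounds the error of algorithms that are not Krylov methods. The following statement is a version of the block Krylov reduction of Chewi et al. [10] that keeps track of passes.

**Proposition 5.2.** *Fix $\Lambda$, $f$, $k$ and a unitarily invariant norm, and let $A=U\Lambda U^{\mathsf T}$ with $U$ Haar distributed. Suppose that an algorithm, which may know $\Lambda$, makes at most $\ell-k$ matvecs in total over $s-1$ passes and returns $B$ of rank at most $k$. Then $\mathbb E\|f(A)-B\|\ge\mathsf{BEST}_k(\ell,s;f)$.*

*Proof.* Condition on the algorithm's random seed. We reveal $U$ gradually, keeping a subspace $\mathcal V$ on which $U^{\mathsf T}$ is known, and we write $\mathcal V'=U^{\mathsf T}\mathcal V$. By Haar invariance, given what has been revealed, $U^{\mathsf T}$ is a uniformly random isometry from $\mathcal V^\perp$ to $\mathcal V'^\perp$.

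To *process* a vector $x$, draw a fresh Gaussian vector $\xi$. If $x\in\mathcal V$, set $g=\xi$. Otherwise let $\hat x$ be the normalized component of $x$ orthogonal to $\mathcal V$, reveal $U^{\mathsf T}\hat x$, and set
$$g=P_{\mathcal V'}\xi+\|(I-P_{\mathcal V'})\xi\|_2\,U^{\mathsf T}\hat x,$$
where $P_{\mathcal V'}$ projects onto $\mathcal V'$ before the update. In both cases $g$ is Gaussian given the past, and almost surely the new $\mathcal V'$ lies in $\mathcal V'+\operatorname{span}(g)$.

In each pass, first process all the queries $x$. Then reveal the answers $Ax=U(\Lambda U^{\mathsf T}x)$, which adds the vectors $\Lambda U^{\mathsf T}x$ to $\mathcal V'$. After the last pass, process a basis of $\operatorname{range}B$.

The vectors $g$, padded if necessary, form a Gaussian matrix $G\in\mathbb R^{n\times\ell}$. By induction, $\mathcal V'\subseteq\mathcal K_{j+1}(\Lambda,G)$ after $j$ passes. Hence the range of $U^{\mathsf T}BU$ lies in $\mathcal K_s(\Lambda,G)$. The claim follows because (2) depends on $A$ only through $\Lambda$. ∎

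Consider any algorithm that uses $t$ matvecs in $p\ge1$ passes. By Proposition 5.2 and Theorem 3.8, Algorithm 1 matches its expected error in the sense of (3), using $\widetilde O(p)$ passes of $\widetilde O((t+k)/\varepsilon)$ vectors each. This holds for each spectrum separately, whereas lower bounds such as [2, 17] concern the worst case.

## 6 Conclusion

Matching the best low-rank approximation of $f(A)$ in a random Krylov subspace of block size $\ell$ and depth $s$, within a factor $1+\varepsilon$ and a small additive error, takes $\ell s/\varepsilon$ matvecs up to logarithmic factors. Polynomial approximation of $f$ is a requirement of the quadrature step and can be avoided by changing that step.

Two questions remain open. We do not know how many of the logarithms in Theorem 3.8 are necessary. Also, the comparison in Section 5.2 is nearly tight in passes but loses a further factor $p$ in matvecs, and we do not know whether this factor can be removed for general $f$ without a gap assumption.

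## Appendix A. Proof of Theorem 4.1

We use the weights from Lemma 3.5 and assume $\mathcal I\ne\emptyset$. With one starting vector, the interpolation on $\mathcal F$ must be done by scalar polynomials.

**Lemma A.1.** *Let $\nu=\lceil\frac2\alpha\log\frac{4s}\alpha\rceil$ and $H=2(s/\alpha)^\nu\,\Gamma^{-4/\alpha}$. For each $i\in\mathcal I$ there is $p_i\in\mathbb P_{\nu s}$ with*
$$p_i(\lambda_i)=1,\qquad p_i(\lambda_j)=0\quad(j\in\mathcal F\setminus\{i\}),\qquad\sum_{j\notin\mathcal F}p_i(\lambda_j)^2\le H.$$

*Proof.* Append the $s$ rows of $\sqrt\mu M^{-1/2}$ to the matrix $\Psi$. By (5), the enlarged matrix has orthonormal columns. We again call it $\Psi$, and let $\Pi=\Psi\Psi^{\mathsf T}$. Sums over $j\notin\mathcal F$ run only over the original $n$ indices.

Draw a set $S$ of $s$ rows with probability $\det(\Psi_S)^2$. This determinantal measure satisfies $\Pr(J\subseteq S)=\det\Pi_{J,J}$ for every $J$ [18]. Hence $\Pr(i\in S)=\alpha$, and
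$$\Pr(j\in S\mid i\in S)=\alpha-\Pi_{ij}^2/\alpha\qquad(j\in\mathcal F\setminus\{i\}).$$
This probability is at least $\alpha/2$ unless $j$ belongs to $\mathcal J=\{j\in\mathcal F\setminus\{i\}:\Pi_{ij}^2>\alpha^2/2\}$. Since $\sum_j\Pi_{ij}^2=\alpha$, we have $|\mathcal J|\le2/\alpha$.

For $S\ni i$ of positive probability, replace row $i$ of $\Psi_S$ by $\sqrt{w_i}\,\phi(x)^{\mathsf T}M^{-1/2}$, take the determinant, and divide by $\det\Psi_S$. This defines $p_S\in\mathbb P_{s-1}$. It equals $1$ at $\lambda_i$ and vanishes at $\lambda_j$ for every other $j\in S$ with $j\le n$. For $j\notin\mathcal F\cup S$ we have $w_j=1$, so
$$p_S(\lambda_j)^2=w_i\,\frac{\det(\Psi_{(S\setminus\{i\})\cup\{j\}})^2}{\det(\Psi_S)^2}.$$
Averaging over $S$ gives
$$\mathbb E\Big[\sum_{j\notin\mathcal F}p_S(\lambda_j)^2\ \Big|\ i\in S\Big]\le\frac1\alpha\sum_{j\notin\mathcal F}\Pr(j\in S)\le\frac s\alpha.$$

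Draw $S_1,\dots,S_\nu$ independently, each conditioned to contain $i$. They fail to cover $\mathcal F\setminus\mathcal J$ with probability at most $(s/\alpha)e^{-\nu\alpha/2}\le1/4$. By independence and Markov's inequality, with probability at least $1/2$,
$$\prod_{t=1}^\nu\sum_{j\notin\mathcal F}p_{S_t}(\lambda_j)^2\le2(s/\alpha)^\nu.$$
Fix a draw that covers $\mathcal F\setminus\mathcal J$ and satisfies this inequality, and set
$$p_i(x)=\prod_{t=1}^\nu p_{S_t}(x)\prod_{j\in\mathcal J}\frac{x-\lambda_j}{\lambda_i-\lambda_j}.$$
Its degree is at most $\nu(s-1)+2/\alpha\le\nu s$, and it takes the required values on $\mathcal F$. The second product has magnitude at most $\Gamma^{-2/\alpha}$ on the spectrum. The last claim follows, since a sum of products of nonnegative numbers is at most the product of the sums. ∎

*Proof of Theorem 4.1.* Let $g=U^{\mathsf T}\Omega'\in\mathbb R^n$. The vector $v_i=p_i(\Lambda)g/g_i$ lies in $\mathcal K_{\nu s+1}(\Lambda,g)$ and agrees with $e_i$ on $\mathcal F$. Each of the inequalities
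$$\min_{i\in\mathcal I}|g_i|\ge\frac\delta{2|\mathcal I|},\qquad\sum_{i\in\mathcal I}\sum_{j\notin\mathcal F}p_i(\lambda_j)^2g_j^2\le\frac{2|\mathcal I|H}\delta$$
holds with probability at least $1-\delta/2$. Together they give $\sum_{i\in\mathcal I}\|v_i-e_i\|_2^2\le(2s/(\alpha\delta))^3H$.

By Lemma 3.2, condition (4) then holds for $q=(\nu+2m+1)s$ with $m=O(\log H+L+\log(1/\eta))$. We have
$$\nu+\log H=O\big(\alpha^{-1}(L^2+\log(1/\Gamma))\big),\qquad\alpha^{-1}=O\big(\ell(\varepsilon^{-1}+L)\big),$$
so $q$ has the stated size. Theorem 3.1 and Lemma 3.7 complete the proof. ∎

## Appendix B. Proof of Theorem 5.1

Let $X\in\mathbb R^{n\times n}$ be Gaussian and let $A=XX^{\mathsf T}/n$. We use three known facts.

**(a)** As $n\to\infty$, $\Pr(\|A\|_2\le5)\to1$ [6].

**(b)** As $n\to\infty$, $\Pr(n\lambda_{\min}(XX^{\mathsf T})\ge x)\to e^{-x/2-\sqrt x}$ for each $x>0$ [12].

**(c)** After $t<n$ adaptive, linearly independent matvecs with $XX^{\mathsf T}$, there is a matrix $\widetilde W$ with $\lambda_{\min}(XX^{\mathsf T})\le\lambda_{\min}(\widetilde W)$. It is independent of the seed, the queries and the answers, and it is distributed as $\widetilde X\widetilde X^{\mathsf T}$ for a square Gaussian matrix $\widetilde X$ of order $n-t$ [5].

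We first show that the Krylov subspace has a noticeable overlap with the lowest eigenvector.

**Lemma B.1.** *There are absolute constants $c_1,n_0>0$ such that the following holds for $n\ge\max\{\ell s,n_0\}$ and $f(x)=\max\{1-n^2x,0\}$. With probability at least $0.97$ over $A$, we have $\|A\|_2\le5$ and, in the Frobenius norm,*
$$\mathsf{BEST}_k(\ell,s;f)\le\Big(1-\frac{c_1\ell s}n\Big)\|f(A)\|_F.$$

*Proof.* For $2\le d<n$, let $A'$ be a principal submatrix of $A$ of order $n-d$. The mean of the inverse Wishart distribution gives $\mathbb E\operatorname{tr}(A'^{-1})=n(n-d)/(d-1)$. By Cauchy interlacing, for $t>0$,
$$\mathbb E\sum_j\min\{1,t/\lambda_j\}\le d+\frac{tn^2}{d-1}.$$
This bound is trivial for $d\ge n$. We apply it with $(t,d)=(n^{-2},2)$ and with $(t,d)=(5/s^2,\lceil n/s\rceil+1)$, where the right side is at most $3$ and $8n/s$ respectively. By Markov's inequality and (a), with probability at least $0.97$,
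$$\|A\|_2\le5,\qquad\operatorname{rank}f(A)\le300,\qquad\sum_j\min\Big\{1,\frac5{s^2\lambda_j}\Big\}\le\frac{800n}s.$$

Fix such an $A$, and let $\lambda_1$ be its smallest eigenvalue. We may assume $\lambda_1<n^{-2}$, since otherwise $f(A)=0$. Define $p\in\mathbb P_{s-1}$ by
$$p(5\sin^2\theta)=\frac1{2s-1}\sum_{|j|<s}\cos(2j\theta)=\frac{\sin((2s-1)\theta)}{(2s-1)\sin\theta}.$$
On $(0,5]$ we have $p(x)^2\le\min\{1,5/(s^2x)\}$. Since $\cos(2j\theta)\ge1-2j^2\sin^2\theta$ and $s\le n$, we also have $p(\lambda_1)\ge3/5$. Thus
$$\rho:=\frac{p(\lambda_1)^2}{\sum_jp(\lambda_j)^2}\ge\frac s{2500n}.$$

Let $g_j\in\mathbb R^\ell$ be the rows of $U^{\mathsf T}\Omega$. The vector $v$ with entries $v_j=p(\lambda_j)g_j^{\mathsf T}g_1$ lies in $U^{\mathsf T}\mathcal K_s(A,\Omega)$. Conditioning on $g_1$ and applying Jensen's inequality,
$$\tau_1\ge\mathbb E\frac{v_1^2}{\|v\|_2^2}\ge\mathbb E\frac{\rho\|g_1\|_2^2}{1+\rho\|g_1\|_2^2}\ge\frac{\ell s}{120000\,n}.$$
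The last step uses $\ell s\le n$ and the Paley–Zygmund bound $\Pr(\|g_1\|_2^2\ge\ell/2)\ge1/12$.

The matrix $f(\lambda_1)Q_sQ_s^{\mathsf T}u_1u_1^{\mathsf T}$ is feasible in (2). Its mean squared error is
$$\|f(A)\|_F^2-\tau_1f(\lambda_1)^2\le(1-\tau_1/300)\|f(A)\|_F^2.$$
Hence $\mathsf{BEST}_k\le(1-\tau_1/600)\|f(A)\|_F$. ∎

*Proof of Theorem 5.1.* Take $c=c_1/12$, so that $c_1\ell s/n\ge6\varepsilon$. Take $\varepsilon_0$ so small that $n\ge\ell s$ and $n$ exceeds every absolute constant needed below. Suppose that an algorithm meets the guarantee with at most $n/2$ matvecs. We may assume that it makes exactly $n/2$ linearly independent queries. Run it on the random matrix $A$, and let $\mathcal S$ be the event $\|B\|_F\le\varepsilon$.

By (a) and (b) with $x=1$, with probability at least $0.22$ we have $\|A\|_2\le5$ and $f(A)=0$. In that case (7) implies $\mathcal S$. Hence $\Pr(\mathcal S)\ge0.22\cdot0.95>0.2$.

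Let $\widetilde W$ be as in (c), and let $\mathcal T$ be the event $\frac n2\lambda_{\min}(\widetilde W)\le\frac14$. By (b), $\Pr(\mathcal T)\ge0.46$. By (c), $\mathcal T$ is independent of $\mathcal S$, and it implies $n^2\lambda_{\min}(A)\le1/2$ and hence $\|f(A)\|_F\ge1/2$.

The events $\mathcal S$ and $\mathcal T$ and the event of Lemma B.1 occur together with probability at least $0.2\cdot0.46-0.03>1/20$. When they do, the spectrum of $A$ lies in $[0,5]$, and the right side of (7) is at most
$$\frac{1-6\varepsilon}{1-\varepsilon}\|f(A)\|_F+\varepsilon\le(1-5\varepsilon)\|f(A)\|_F+\varepsilon\le\|f(A)\|_F-\tfrac32\varepsilon.$$
The left side of (7) is at least $\|f(A)\|_F-\varepsilon$, so (7) fails. By averaging, the failure probability exceeds $1/20$ for some fixed admissible $A$, which is a contradiction. ∎
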